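\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Qf}{\mathrm{QfDefAlg}}
\newcommand{\PKP}{\mathrm{PKP}}
\DeclareMathOperator{\sg}{Sg}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Endo}{End}
\DeclareMathOperator{\Tr}{Tr}

\title{The complexity of Quantifier-free Definability\\ in Pseudovarieties of Finite Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding whether a relation on a finite group, given by its multiplication table, is definable by a quantifier-free formula. We treat every pseudovariety, that is, every class of finite groups closed under subgroups, quotients and finite products. The problem is in P for abelian groups. For groups of order $n$ with abelian Sylow subgroups we decide it in time $n^{O(\log\log n)}$ times a polynomial in the input size. A polynomial algorithm for any pseudovariety with a nonabelian member would decide 3-SAT with $N$ clauses in time $2^{O(N/\log N)}$. For the pseudovariety generated by $S_3$, such an algorithm exists if and only if the binary permuted kernel problem of length $m$ can be solved in time $2^{O(m)}$. These results are unconditional. If the Exponential Time Hypothesis is assumed, they give a trichotomy: on inputs of size $s$ the time required is $s^{O(1)}$, $s^{\Theta(\log\log s)}$ or $s^{(\log s)^{1-o(1)}}$, according to whether all the groups are abelian, only their Sylow subgroups are, or neither holds.
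\end{abstract}

\section{Introduction}

A relation on a finite structure is \emph{definable} in a logic when it is the set of tuples that satisfy some formula of that logic. The cost of recognizing definable relations depends heavily on the logic. The problem is GI-complete under Turing reductions for first-order logic \cite{AD}, coNEXPTIME-complete for primitive positive formulas \cite{Wi}, and coNP-complete for quantifier-free formulas over relational structures \cite{ACPV}. Campercholi, Tellechea and Ventura \cite{CTV} proved that the quantifier-free problem for algebras, $\Qf$, is coNP-complete too. They gave two algorithms for it, tested them on abelian groups among other inputs, and asked which classes of algebras admit polynomial time algorithms. Here we take up that question for groups.

A small example shows what is involved. In $\Z_2\times\Z_4$ the three elements of order two are defined by $x+x=0\wedge x\neq0$. The element $(0,2)$ is the only one of them that is a double, so every automorphism fixes it. Still, $\{(0,2)\}$ has no quantifier-free definition, because $(0,2)\mapsto(1,0)$ extends to an isomorphism between subgroups, and such maps preserve quantifier-free formulas. By a theorem of Campercholi and Vaggione \cite{CV}, these maps are the only obstruction. Deciding definability thus amounts to deciding whether a list of embeddings of one group into another is complete.

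A \emph{pseudovariety} is a class $\V$ of finite groups closed under subgroups, quotients and finite direct products, such as the finite members of a variety. We write $\Qf[\V]$ for the problem restricted to $\V$, $n$ for the order of the input group and $s$ for the size of the whole input. An \emph{A-group} is a finite group whose Sylow subgroups are abelian. Enumerating images of generators, as in \cite{Mi}, decides the problem for all groups in time $n^{\log n}s^{O(1)}$. To measure how far this can be improved we use 3-SAT and the \emph{permuted kernel problem} $\PKP_q$, which asks whether $m$ given vectors over $\F_q$ can be ordered so as to satisfy given linear equations.

\begin{thm}\label{thm:main}
Let $\V$ be a pseudovariety of finite groups.
\begin{enumerate}
\item If all members of $\V$ are abelian, then $\Qf[\V]$ is in $\mathrm P$.
\item If all members of $\V$ are A-groups, then $\Qf[\V]$ can be decided in time $n^{O(\log\log n)}s^{O(1)}$.
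\item If $\V$ contains a nonabelian A-group, then for some prime $q$ the problem $\PKP_q$ can be decided in time $2^{O(m)}$ with one query to $\Qf[\V]$. Also, 3-SAT with $N$ clauses can be decided in time $2^{O(N/\log N)}$ with queries to $\Qf[\V]$.
\item If $\V$ contains a group that is not an A-group, then for every $\varepsilon>0$, 3-SAT with $N$ clauses can be decided in time $2^{O(N^{1/2+\varepsilon})}$ with one query to $\Qf[\V]$.
\end{enumerate}
\end{thm}

All algorithms are deterministic, and the time bounds include writing the queries. For the smallest nonabelian group, the reduction from the permuted kernel problem can be reversed.

\begin{thm}\label{thm:S3}
Let $\V$ be the pseudovariety generated by $S_3$. Then $\Qf[\V]$ is in $\mathrm P$ if and only if $\PKP_2$ can be decided in time $2^{O(m)}$.
\end{thm}

Lower bounds follow once a hardness assumption is made. Recall that the Exponential Time Hypothesis (ETH) excludes time $2^{o(N)}$ for 3-SAT with $N$ clauses \cite{IPZ}.

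\begin{corollary}\label{cor:main}
Let $\V$ be a pseudovariety of finite groups.
\begin{enumerate}
\item Assume 3-SAT cannot be decided in time $2^{O(N/\log N)}$. Then $\Qf[\V]$ is in $\mathrm P$ if and only if all members of $\V$ are abelian.
\item Assume that for no prime $q$ can $\PKP_q$ be decided in time $2^{o(m\log m)}$. If $\V$ contains a nonabelian A-group, then $\Qf[\V]$ cannot be decided in time $s^{o(\log\log s)}$.
\item Assume 3-SAT cannot be decided in time $2^{O(N^\alpha)}$, where $1/2<\alpha<1$. If $\V$ contains a group that is not an A-group, then $\Qf[\V]$ cannot be decided in time $s^{O((\log s)^\beta)}$ for any $0\le\beta<2\alpha-1$.
\end{enumerate}
ETH implies all three assumptions, the last one for every $\alpha<1$.
\end{corollary}

We keep the assumptions separate because Qiao and Zhang \cite[Section 1.6]{QZ} report a recent claim that ETH is false. We have not examined that claim. Theorems \ref{thm:main} and \ref{thm:S3} do not depend on it, and the assumption in (2) makes no reference to satisfiability.

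The closest work on groups concerns isomorphisms and epimorphisms. Qiao, Sarma and Tang \cite{QST} related isomorphism of coprime extensions of elementary abelian groups to code equivalence, and we use their correspondence in Section \ref{sec:pkp}. Skresanov \cite{Sk} tests isomorphism of solvable A-groups in polynomial time, and the preprint \cite{QZ} does so for all groups. Grochow, Srivastava and Thakkar \cite{GST} test for epimorphisms in polynomial time in a class that contains all the groups used for Theorem \ref{thm:main}(3). The permuted kernel problem was proposed by Shamir \cite{Sh} for use in cryptography. In the vector form used here it is the NP-complete subcode equivalence problem \cite{BGK}. Along the way we prove that under ETH it has no $2^{o(m\log m)}$ algorithm over any fixed prime field. We know of no earlier proof of this.

Section \ref{sec:pre} fixes notation and Section \ref{sec:ab} treats abelian groups. The algorithm for A-groups occupies Section \ref{sec:alg}. The reductions are given in Sections \ref{sec:pkp} and \ref{sec:p}, and Section \ref{sec:end} lists some open questions.

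\section{Preliminaries}\label{sec:pre}

All groups are finite and are given by multiplication tables. Relations are given as lists of tuples. Logarithms are to base two, and $[k]=\{1,\dots,k\}$. We follow \cite{Go} for standard group theory. Quotients, centralizers, chief series, solvable radicals and the like can be computed from a table in polynomial time. So can the solutions of a linear system over a finite abelian group, in the form of one solution and generators for the homogeneous solutions. Our two problems are the following.

\medskip\noindent $\Qf[\V]$

\noindent\emph{Input}: A group $A\in\V$ and a relation $R\subseteq A^k$.

\noindent\emph{Question}: Is $R$ the extension in $A$ of a quantifier-free formula?

\medskip\noindent $\PKP_q$

\noindent\emph{Input}: Vectors $v_1,\dots,v_m\in\F_q^k$ and a matrix $C\in\F_q^{r\times m}$, where $k,r\le m$.

\noindent\emph{Question}: Is there a permutation $\pi$ with $\sum_iC_{ji}v_{\pi(i)}=0$ for all $j$?

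\medskip
The arity of $R$ is part of the input. From now on \emph{definable} means definable by a quantifier-free formula. Let $\sg(\bar a)$ be the subgroup generated by $\bar a$, and write $\bar a\approx\bar b$ if $a_i\mapsto b_i$ extends to an isomorphism $\sg(\bar a)\to\sg(\bar b)$. This can be tested in polynomial time. The map $\varphi\mapsto\varphi(\bar a)$ is a bijection from the embeddings $\sg(\bar a)\to A$ onto the $\approx$-class of $\bar a$.

\begin{thm}[{\cite[Theorem 3.1]{CV}}]\label{thm:sem}
A relation on a finite algebra is definable if and only if it is a union of $\approx$-classes.
\end{thm}

Call $(c_1,\dots,c_j)$, with $1\le j\le k$, an \emph{exit} of $R$ if $(c_1,\dots,c_{j-1})$ is a prefix of a member of $R$ and $(c_1,\dots,c_j)$ is not. There are at most $kn|R|$ exits.

\begin{lemma}\label{lem:exit}
Let $A$ be a group.
\begin{enumerate}
\item A relation $R$ is not definable if and only if there are $\bar a\in R$, an exit $(c_1,\dots,c_j)$ of $R$, and an embedding $\sg(\bar a)\to A$ with $a_i\mapsto c_i$ for $i\le j$.
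\item Let $\bar b$ generate a group $B$ and let $\mathcal E$ be a nonempty set of embeddings $B\to A$. Then $\{\varphi(\bar b):\varphi\in\mathcal E\}$ is definable if and only if $\mathcal E$ contains all embeddings $B\to A$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $R\neq\emptyset$, a tuple lies outside $R$ exactly when it begins with an exit. Both statements now follow from Theorem \ref{thm:sem}.
\end{proof}

Two families of groups appear in the reductions. For distinct primes $p,q$, let $\zeta$ be a primitive $q$th root of unity over $\F_p$ and put $G_{p,q}=\F_p(\zeta)\rtimes\langle\zeta\rangle$. Thus $G_{3,2}=S_3$. For a bilinear map $f:V\times V\to W$ of finite $\F_p$-spaces, let $G(f)$ be $V\times W$ with the product
\[
(v,w)(v',w')=(v+v',\,w+w'+f(v,v')).
\]
The commutator of these two elements is $(0,f(v,v')-f(v',v))$.

\begin{lemma}\label{lem:min}
If $\V$ contains a nonabelian A-group, it contains some $G_{p,q}$. If $\V$ contains a group that is not an A-group, then for some $p$ it contains all the groups $G(f)$ over $\F_p$.
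\end{lemma}

\begin{proof}
By \cite{MM}, a minimal nonabelian group has one of two forms. It is either $P\rtimes\langle y\rangle$, where the $q$-element $y$ acts irreducibly and with order $q\ne p$ on an elementary abelian $p$-group $P$, or a $p$-group $\langle x,y\rangle$ with $[x,y]$ central of order $p$. A nonabelian A-group has a subgroup of the first form, whose quotient by $\langle y^q\rangle$ is $G_{p,q}$.

A group that is not an A-group has a subgroup $G$ of the second form, say of exponent $e$. In $G\times\Z_e^2\in\V$ put $\tilde x=(x,1,0)$ and $\tilde y=(y,0,1)$. The subgroup $\langle\tilde x^p,\tilde y^p\rangle$ is central and does not contain $[\tilde x,\tilde y]$. Hence the quotient of $\langle\tilde x,\tilde y\rangle$ by it is the Heisenberg group $H=\F_p^3$, with product $(a,b,c)(a',b',c')=(a+a',b+b',c+c'+ab')$. Write $f(v,v')=\sum_{i=1}^r\lambda_i(v)\mu_i(v')w_i$ with linear forms $\lambda_i,\mu_i$. The elements $(v,w,(\lambda_iv,\mu_iv,c_i)_i)$ form a subgroup of $V\times W\times H^r$. Sending such an element to $(v,w+\sum c_iw_i)$ is a homomorphism onto $G(f)$.
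\end{proof}

\section{$\Qf$ is in P for abelian groups}\label{sec:ab}

Here it suffices to count embeddings, which is classical.

\begin{proposition}\label{prop:ab}
$\Qf$ restricted to abelian groups is in $\mathrm P$.
\end{proposition}

\begin{proof}
For each $\bar a\in R$ we compare the number of $\bar b\in R$ such that $\bar b\approx\bar a$ with the number of embeddings of $B=\sg(\bar a)$ into $A$. By Theorem \ref{thm:sem}, $R$ is definable exactly when these numbers always agree.

The second number is a product over primes, so let $A$ be a $p$-group and $B=\bigoplus_{i=1}^r\Z_{p^{e_i}}$ with $e_1\ge\dots\ge e_r\ge1$. Write $A[t]=\{a:ta=0\}$ and $S_e=p^{e-1}A[p^e]$, so that $S_1\supseteq S_2\supseteq\cdots$ are subspaces of $A[p]$. An embedding is a choice of elements $g_i\in A[p^{e_i}]$ for which the vectors $p^{e_i-1}g_i\in S_{e_i}$ are linearly independent. The first $i-1$ of these vectors lie in $S_{e_i}$. So there are $\prod_i|A[p^{e_i-1}]|\,(|S_{e_i}|-p^{i-1})$ embeddings.
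\end{proof}

\section{Computing $\Qf$ in A-groups with a covering strategy}\label{sec:alg}

\subsection{Breakdown of the Covering Algorithm}

Throughout this section $A$ and $B$ are A-groups of order at most $n$. A \emph{frame} is a subgroup $H\le B\times A$ that projects onto $B$. Its \emph{kernel} is $D=H\cap(1\times A)$, which we also view as a subgroup of $A$. The frame \emph{covers} a homomorphism $B\to A$ if it contains its graph.

There may be $n^{\Omega(\log n)}$ homomorphisms, but we shall cover them all by $n^{O(\log\log n)}$ frames with abelian kernel. The homomorphisms covered by one such frame are the solutions of a linear system, and a short search finds an injective one if there is any. Algorithm \ref{alg} puts these steps together.

\begin{algorithm}[ht]
\caption{}\label{alg}
\begin{algorithmic}[1]
\Function{CoveringAlgorithm}{$A,R$}
\For{each $\bar a\in R$ and each exit $(c_1,\dots,c_j)$ of $R$}
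\State $B=\sg(\bar a)$
\For{each frame $H$ listed by Lemma \ref{lem:solv}}\Comment{solvable kernel}
\For{each frame $H'\le H$ listed by Lemma \ref{lem:abel}}\Comment{abelian kernel}
\If{$H'$ covers an embedding with $a_i\mapsto c_i$ for $i\le j$}\Comment{Lemma \ref{lem:inj}}
\State \Return \textbf{False}
\EndIf
\EndFor
\EndFor
\EndFor
\State \Return \textbf{True}
\EndFunction
\end{algorithmic}
\end{algorithm}

In Lemmas \ref{lem:solv} and \ref{lem:abel} we fix a homomorphism and show that a suitable frame covering it can be computed from a small amount of data. The algorithm tries all values of the data, and discards any outcome that is not a frame with a kernel of the required kind.

\subsection{Frames with solvable kernel}

We need two consequences of known classification results.

\begin{itemize}
\item[(F1)] If an A-group has trivial solvable radical, then its quotient by the socle is solvable, and each simple factor of the socle is $\mathrm{PSL}_2(q)$ for a prime power $q$, or the Janko group $J_1$.
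\item[(F2)] There is a constant $c$ such that the following holds for each of these simple groups $T$. Every nontrivial perfect subgroup of $T$ is simple, is 2-generated and has solvable centralizer in $T$. Every maximal solvable subgroup of $\Aut(T)$ is $c$-generated.
\end{itemize}

Fact (F1) follows from Walter's theorem \cite{Wa} and the odd order theorem; see also \cite{Br}. For $J_1$, fact (F2) is read off the list of maximal subgroups \cite{Ja}. For $\mathrm{PSL}_2(q)$ it follows from Dickson's list of subgroups \cite[II.8.27]{Hu}. For the last assertion, let $Y$ be maximal solvable in $\mathrm{P\Gamma L}_2(q)$ and put $Y_0=Y\cap\mathrm{PGL}_2(q)$, so that $Y/Y_0$ is cyclic. Either $Y_0$ is 2-generated or it fixes a unique point of the projective line. In the second case $Y$ is the stabilizer of that point, which is 3-generated.

\begin{lemma}\label{lem:solv}
In time $n^{O(\log\log n)}$ one can list frames with solvable kernel that together cover all homomorphisms $B\to A$.
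\end{lemma}

\begin{proof}
We may factor out the solvable radical of $A$ and take preimages afterwards. So let the radical be trivial, and let $T_1\times\dots\times T_r$ be the socle, where $r\le\log n$. Let $B_\infty$ be the last term of the derived series of $B$. Fix $\varphi:B\to A$. By (F1), its restriction $\psi$ to $B_\infty$ maps into the socle. Let $\psi_i:B_\infty\to T_i$ be its components.

A nontrivial $\psi_i$ has a nonabelian simple image by (F2). Its kernel is therefore the centralizer of one of the factors in a fixed chief series of $B_\infty$. Given the kernel, $\psi_i$ is determined by two elements of $T_i$. Hence there are at most $\prod_i(1+|T_i|^2\log n)=n^{O(\log\log n)}$ candidates for $\psi$.

Let $I$ be the set of $i$ for which $\psi_i$ is trivial. The group $\varphi(B)$ permutes the factors $T_i$ with $i\in I$, and $\psi(B_\infty)$ centralizes them. So the normalizer of such a $T_i$ in $\varphi(B)$ induces a solvable group on it. For one $i$ in each orbit, choose a maximal solvable $Y_i\le\Aut(T_i)$ containing this group, and transport it along the orbit by conjugation. This gives a $\varphi(B)$-invariant family $(Y_i)_{i\in I}$. Since $|\Aut(T_i)|\le|T_i|^2$, fact (F2) leaves at most $n^{2c}$ candidates for the family.

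Let $H$ consist of the pairs $(b,a)$ such that $a$ preserves the family and
\[
a\,\psi(x)\,a^{-1}=\psi(bxb^{-1})\quad\text{for all }x\in B_\infty .
\]
This is a frame covering $\varphi$. Suppose that $(a_1,\dots,a_r)$ lies in both the socle and the kernel of $H$. For $i\notin I$, the element $a_i$ lies in the solvable group $C_{T_i}(\psi_i(B_\infty))$. For $i\in I$ it normalizes $Y_i$, so it lies in $Y_i$ by maximality. Thus the kernel meets the socle in a solvable group, and it is solvable by (F1).
\end{proof}

\subsection{Frames with abelian kernel}

The next lemma is in the spirit of the Alon--Roichman theorem \cite{AR}. It lets us replace the graph of a homomorphism by very few of its elements. An action is \emph{coprime} if the induced group of automorphisms has order prime to the group acted on.

\begin{lemma}\label{lem:few}
Let $\Gamma$ act coprimely on abelian groups $M_1,\dots,M_r$ of prime power order, whose composition lengths as groups add up to $\lambda\ge1$. Then some $\Delta\le\Gamma$ with at most $1+\log\lambda$ generators has the same fixed points as $\Gamma$ on every $M_i$.
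\end{lemma}

\begin{proof}
Taking fixed points is exact for coprime actions, and the $p$-Brauer characters of a $p'$-group are ordinary characters. Lifting all the composition factors of the modules $M_i$ therefore gives a unitary representation $U$ of $\Gamma$, of dimension $\lambda$, such that $\dim U^\Delta$ is the total length of the groups $M_i^\Delta$ for every $\Delta\le\Gamma$.

Given $\Delta$, let $\Pi$ be the orthogonal projection onto $U_0=U^\Delta\cap(U^\Gamma)^\perp$. The average of the elements of $\Gamma$ is the projection onto $U^\Gamma$, so $\operatorname{Re}\operatorname{tr}(\Pi\gamma)\le0$ for some $\gamma\in\Gamma$. Suppose the vectors of $U_0$ fixed by $\gamma$ form a space of dimension $a$. Extending an orthonormal basis of that space to one of $U_0$ gives $\operatorname{Re}\operatorname{tr}(\Pi\gamma)\ge a-(\dim U_0-a)$. So adjoining $\gamma$ to $\Delta$ at least halves $\dim U_0$. Start from $\Delta=1$ and repeat.
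\end{proof}

\begin{lemma}\label{lem:abel}
Let $H$ be a frame with solvable kernel $D$. In time $n^{O(\log\log n)}$ one can list frames inside $H$ with abelian kernel that together cover all homomorphisms covered by $H$.
\end{lemma}

\begin{proof}
Note that $H$ is an A-group. Below, $p$ ranges over the primes dividing $|D|$. Let $J_p$ be the subgroup generated by the Sylow $p$-subgroups of $H$, and put
\[
H_p=H/O^p(J_p),\qquad V_p=J_p/O^p(J_p).
\]
Then $V_p$ is an abelian normal Sylow $p$-subgroup of $H_p$.

\medskip\noindent\emph{Claim 1. The kernel of $D\to H_p$ is a $p'$-group.}

Let $O=O_{p'}(D\cap J_p)$. A solvable group with abelian Sylow $p$-subgroups has $p$-length at most one \cite[Section 6.3]{Go}, so $(D\cap J_p)/O$ has a normal Sylow $p$-subgroup $P$. The Sylow $p$-subgroups of $J_p/O$ contain $P$, are abelian, and generate $J_p/O$. Hence $P$ is central in $J_p/O$. The transfer from $J_p/O$ to a Sylow $p$-subgroup thus raises elements of $P$ to a power prime to $p$, and it kills the image of $O^p(J_p)$. So a $p$-element of $D\cap O^p(J_p)$ lies in $O$ and is trivial. This proves the claim.

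\medskip
Let $W_p$ be the direct sum of the factors of $p$-power order in a chief series of $B$. Let $H$ act on it through $B$, so that $D$ acts trivially, and put $E_p=V_p\oplus W_p$. Sylow $p$-subgroups of $H$ act trivially on $E_p$, so the action is coprime.

Let $\Gamma\le H$ be the graph of a homomorphism. It acts by conjugation on the additive groups $\Endo(E_p)$, whose lengths add up to at most $(3\log n)^2$. By Lemma \ref{lem:few}, some $\Delta\le\Gamma$ with $O(\log\log n)$ generators satisfies $\Endo_\Delta(E_p)=\Endo_\Gamma(E_p)$ for all $p$. Define
\[
H^*=\{h\in H: h\text{ commutes with }\Endo_\Delta(E_p)\text{ for all }p\},
\]
and put $D^*=D\cap H^*$ and $V_p^*=C_{V_p}(D^*)$. Then $\Gamma\le H^*$, and $H^*$ normalizes $V_p^*$. Generators of $\Endo_\Delta(E_p)$ are found by solving a linear system, so these groups are computable from $\Delta$ in polynomial time.

\medskip\noindent\emph{Claim 2. No composition factor of the $\Gamma$-module $V_p/V_p^*$ is isomorphic to a chief factor of $\Gamma$.}

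By coprimality $V_p$ is the direct sum of its homogeneous components, one for each type of composition factor. The projections onto them lie in $\Endo_\Gamma(E_p)$, so $D^*$ preserves them. Let $V$ be a component whose type is that of a chief factor of $\Gamma\cong B$, and hence that of a summand of $W_p$. The module $V[p]$ is semisimple, so it is a sum of images of $\Gamma$-homomorphisms $W_p\to V_p$. The elements of $D^*$ commute with these maps and fix $W_p$ pointwise, so they fix $V[p]$ pointwise. A $p'$-automorphism of $V$ that fixes $V[p]$ pointwise is trivial \cite[Theorem 5.2.4]{Go}. Hence $V\le V_p^*$, which proves the claim.

\medskip
Let $Q_p$ be the image of $H^*$ in $N_{H_p}(V_p^*)/V_p^*$. It has an abelian normal Sylow $p$-subgroup, contained in $V_p/V_p^*$. By Claim 2 the image of $\Gamma$ meets that subgroup trivially. By the Schur--Zassenhaus theorem the image lies in a Hall $p'$-subgroup $L_p$ of $Q_p$. There are at most $|V_p|$ such subgroups. They are the conjugates of any maximal $p'$-subgroup, which can be found greedily.

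Let $H'$ consist of the elements of $H^*$ that map into $L_p$ for all $p$. It contains $\Gamma$. Let $K\le D^*$ be its kernel. The Sylow $p$-subgroup of the image of $K$ in $H_p$ lies in $V_p^*$, and so is central in that image. The derived subgroup of the image is therefore a $p'$-group, and by Claim 1 so is $[K,K]$. This holds for every $p$ dividing $|D|$, so $K$ is abelian.

There are $n^{O(\log\log n)}$ choices for the generators of $\Delta$, and at most $\prod_p|V_p|\le n^2$ choices for the groups $L_p$.
\end{proof}

\subsection{Soundness and completeness}

\begin{lemma}\label{lem:inj}
Given a frame $H$ with abelian kernel $D$, one can decide in time $n^{O(\log\log n)}$ whether $H$ covers an embedding that extends a given partial map from $B$ to $A$.
\end{lemma}

\begin{proof}
Let $K=\{b:(b,1)\in H\}$. A homomorphism covered by $H$ maps $K$ into $D$ and has its kernel inside $K$. So we may assume that $K$ is abelian, and only injectivity on $K$ matters.

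Choose $\tau:B\to A$ with $(b,\tau(b))\in H$ for all $b$, and with $\tau=1$ on $K$. The maps with graph inside $H$ are $b\mapsto z(b)\tau(b)$ for $z\in D^B$. Writing $D$ additively, such a map is a homomorphism exactly when
\[
z(bb')=z(b)+\tau(b)z(b')\tau(b)^{-1}+\tau(b)\tau(b')\tau(bb')^{-1}\quad\text{for all }b,b'.
\]
This is a linear system in $z$. Each prescribed value is either incompatible with $H$ or adds one more linear equation. If there are solutions, we compute them as a coset $z_0+Z$. Since $|Z|\le n^{\log n}$, each Sylow subgroup of $Z$ has a generating set of size at most $\log^2n$, obtained by discarding redundant generators.

A solution is injective on $K$ if and only if it is injective on every $K[p]$. Its restriction to $K[p]$ depends only on the $p$-component of $z-z_0$, so the primes can be treated separately. Let $z_1,\dots,z_r$ generate the Sylow $p$-subgroup of $Z$, and let $|K[p]|=p^e$. The restriction of $z_0+\sum t_iz_i$ is a linear map $K[p]\to D[p]$ with matrix $M_0+\sum t_iM_i$. If it is injective for some $t\in\F_p^r$, then some $e\times e$ minor is a nonzero function of $t$. Write this function as a polynomial of degree at most $e$ with all exponents below $p$. Pick one of its monomials and set all variables not in it to zero. The monomial survives, so the function is still nonzero. It therefore suffices to try the vectors $t$ with at most $e$ nonzero entries. There are at most $(r+1)^ep^e=n^{O(\log\log n)}$ of them.
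\end{proof}

\begin{proposition}\label{prop:alg}
On A-groups, Algorithm \ref{alg} is sound and complete, and it runs in time $n^{O(\log\log n)}s^{O(1)}$.
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:solv} and \ref{lem:abel}, every embedding $\sg(\bar a)\to A$ is covered by one of the frames inspected. By Lemmas \ref{lem:inj} and \ref{lem:exit}(1), the algorithm returns \textbf{False} exactly when $R$ is not definable. The outer loop has polynomially many passes.
\end{proof}

\section{Nonabelian A-groups and the permuted kernel problem}\label{sec:pkp}

Fix a prime $q$. A \emph{permutation system} of \emph{length} $m$ has unknowns $x_1,\dots,x_m$, which stand for vectors over $\F_q$, and equations $\sum_ic_ix_i=0$ with $c_i\in\F_q$. The indices are partitioned into \emph{classes} $I_1,\dots,I_T$, and each class carries a multiset $X_t$ of $|I_t|$ vectors. A \emph{solution} is an assignment that satisfies the equations and whose values on each $I_t$ form the multiset $X_t$. By linear algebra we may assume that the dimension and the number of equations are at most $m$. The instances of $\PKP_q$ are the systems with one class.

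\subsection{From formulas to permutation systems}

We pack $\Theta(\log N)$ truth values into each unknown, a familiar device in reductions of this kind \cite{Cy}. The difficulty is that an equation treats all coordinates of an unknown alike, while the packed values have to be compared with values in many different places. We begin with the classical three-stage factorization of a permutation \cite{Be}, keeping count of the different middle stages.

\begin{lemma}\label{lem:clos}
Every permutation $\sigma$ of a finite set $L\times J$ can be factored in polynomial time as $\gamma\beta\gamma'$, where $\gamma$ and $\gamma'$ preserve the first coordinate and $\beta(\lambda,j)=(\tau_j\lambda,j)$. At most $|L|^2$ different permutations $\tau_j$ occur.
\end{lemma}

\begin{proof}
Consider the matrix whose $(\lambda,\lambda')$ entry counts the points of $\{\lambda\}\times J$ sent into $\{\lambda'\}\times J$. Its row and column sums are $|J|$, so by Hall's theorem its support contains a permutation matrix. Subtract the largest possible multiple of that matrix and repeat. Each round clears an entry. We obtain a sum of permutation matrices $\tau_j$, for $j\in J$, of which at most $|L|^2$ are different. Let $\gamma'$ move the points of $\{\lambda\}\times J$ bound for $\{\lambda'\}\times J$ to the points $(\lambda,j)$ with $\tau_j\lambda=\lambda'$. Then $\gamma=\sigma(\beta\gamma')^{-1}$ preserves the first coordinate.
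\end{proof}

\begin{proposition}\label{prop:sat}
From a 3-CNF formula with $N$ clauses one can compute, in time $2^{O(N^{3/4}\log N)}$, a list of permutation systems of length $O(N/\log N)$, such that the formula is satisfiable if and only if one of the systems has a solution.
\end{proposition}

\begin{proof}
We first build a system in which each unknown is only required to belong to a given set of vectors, its \emph{range}.

Assume $N$ is large. Let $\ell$ be the largest multiple of 3 with $Q:=q^\ell\le N^{1/8}$. Put $L=\{0,1\}^\ell\times[\ell]$, so that $|L|\le Q^2$. After adding fewer than $|L|$ clauses on new variables, identify the occurrences of literals with a set $L\times J$, in such a way that each set $\{(u,b,j):b\in[\ell]\}$ consists of $\ell/3$ whole clauses. Let $\sigma$ be a permutation of $L\times J$ whose cycles are the sets of occurrences of the variables.

An array $z:L\times J\to\F_q$ is represented by its \emph{words} $z_{u,j}=(z(u,b,j))_{b\in[\ell]}$. There are $O(N/\log N)$ of them, and each will be one unknown. As the range of $z_{u,j}$ take the vectors in $\{0,1\}^\ell$ that satisfy its $\ell/3$ clauses, reading each entry as the value of the variable at that occurrence. This range depends only on the $\ell$ signs of the literals. The formula is satisfiable if and only if some array with these ranges satisfies $z=z\circ\sigma$.

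All unknowns take values in $\F_q^{[\ell]}\oplus\F_q^{[\ell]\times\{0,1\}}\oplus\F_q^L$, and words lie in the first summand. A \emph{placement} is a linear map $P$ from the first summand into the sum of the other two. For a word $x$ we may use $Px$ in equations at the cost of two new unknowns. Indeed, if $y$ has range $\operatorname{im}P$ and $y'$ has range $\{a+Pa:a\in\F_q^{[\ell]}\}$, then $x+y=y'$ forces $y=Px$. We now express $z'=z\circ\alpha$ for two kinds of permutation $\alpha$.

\medskip\noindent\textbf{Case} $\alpha(\lambda,j)=(\tau_j\lambda,j)$. Let $P_{\tau,u}$ send the $b$th basis vector to the basis vector $\tau(u,b)$ of $\F_q^L$. Then $z'=z\circ\alpha$ is equivalent to
\[
\sum_uP_{\tau_j,u}\,z'_{u,j}=\sum_uP_{\mathrm{id},u}\,z_{u,j}\qquad(j\in J).
\]

\noindent\textbf{Case} $\alpha(u,b,j)=(u^b,b,\pi_{u,b}(j))$, where $u^b$ is $u$ with its $b$th bit changed and the $\pi_{u,b}$ are arbitrary permutations of $J$. We call such an $\alpha$ a \emph{flip}. Let $P_u$ and $\bar P_u$ send the $b$th basis vector to the basis vectors $(b,u_b)$ and $(b,1-u_b)$, respectively. For each $(u,j)$ take a new word $w_{u,j}$ with range $\F_q^{[\ell]}$ and impose
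\begin{equation}\label{eq:flip}
\sum_{c=1}^{\ell}P_{u^c}\,z_{u^c,\pi_{u,c}(j)}=\bar P_u\,z'_{u,j}+P_u\,w_{u,j}.
\end{equation}
On the left, only the term $c=b$ contributes to the coordinate $(b,1-u_b)$. In that coordinate the equation reads $z(u^b,b,\pi_{u,b}(j))=z'(u,b,j)$. The remaining coordinates $(b,u_b)$ merely determine $w_{u,j}$. So these equations express $z'=z\circ\alpha$.

Equation (\ref{eq:flip}) is a form of interference alignment \cite{CJ}: the $\ell(\ell-1)$ unwanted entries all fall on $\ell$ coordinates, where one word absorbs them. Each word $z_{u,j}$ occurs in $\ell$ of these equations, but always under the same placement $P_u$.

\medskip
Let $\iota(u,b,j)=(u^b,b,j)$, an involution. Lemma \ref{lem:clos} applied to $\iota\sigma\iota$ gives $\sigma=(\iota\gamma)\beta(\gamma'\iota)$, where the outer factors are flips. Hence $z=z\circ\sigma$ can be expressed with two intermediate arrays, whose words have range $\F_q^{[\ell]}$. Every word is used under a bounded number of placements, so there are $m=O(N/\log N)$ unknowns. There are $O(2^\ell|L|^2)=O(Q^5)$ different ranges, each of size at most $Q$.

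Finally, put unknowns with the same range in the same class, and try every way of specifying how often each vector of the range is used. This yields $(m+1)^{O(Q^6)}=2^{O(N^{3/4}\log N)}$ permutation systems.
\end{proof}

\subsection{Preprocessing a permutation system}

Lemma \ref{lem:exit}(2) calls for a short nonempty list of known embeddings. To provide it we plant solutions in the system. A system is \emph{separated} if no $X_t$ has a repeated vector.

\begin{lemma}\label{lem:plant}
Let $\Sigma$ be a permutation system of length $m$.
\begin{enumerate}
\item In polynomial time one can compute a separated system of length $4m$ that has a solution if and only if $\Sigma$ has one.
\item In time $2^{O(m)}$ one can compute a separated system of length $O(m)$ and a nonempty list of its solutions, such that the list is incomplete if and only if $\Sigma$ has a solution.
\end{enumerate}
\end{lemma}

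\begin{proof}
(1) Write $X_t=(v_j)_{j\in I_t}$ and adjoin new basis vectors $e_j,e'_j$ for $j\in[m]$. Replace the class $I_t$ by four classes of unknowns $a_i$, $b_i$, $a'_i$, $b'_i$ ($i\in I_t$), carrying the vectors $v_j+e_j$, $e_j$, $v_j+e'_j$, $e'_j$ ($j\in I_t$), respectively. Substitute $a_i-b_i$ for $x_i$ in the equations, and add
\begin{equation}\label{eq:four}
a_i-b_i-a'_i+b'_i=0\qquad(i\in[m]).
\end{equation}
This forces $a_i$ and $b_i$ to use the same index $j$, so that $a_i-b_i=v_j$. Thus a solution of the new system gives one of $\Sigma$. Conversely, a solution $x_i=v_{\pi(i)}$ of $\Sigma$, with $\pi$ preserving the classes, gives one in which all four unknowns use the index $\pi(i)$.

(2) Start from the system in (1). Let $\nu$ be a permutation of $[m]$ whose cycles are the classes $I_t$, and let $\xi$ be the assignment
\[
a_i=v_i+e_i,\quad b_i=e_{\nu(i)},\quad a'_i=v_i+e'_i,\quad b'_i=e'_{\nu(i)}.
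\]
Adjoin a basis vector $e_*$ and a class of two unknowns $w,w'$ carrying $\{0,e_*\}$. For each equation $E=0$ add a class of two unknowns $w_E,w'_E$ carrying $\{0,E(\xi)+e_*\}$, and replace the equation by $E=w_E-w$. The coefficient of $e_*$ shows that $w_E=0$ exactly when $w=0$.

The solutions with $w=0$ correspond to those of the system in (1). The solutions with $w=e_*$ correspond to the assignments that use the prescribed vectors and satisfy $E=E(\xi)$ for all $E$, and $\xi$ is one of these. In any of them, the equation derived from (\ref{eq:four}) forces each of $a_i,b_i,a'_i,b'_i$ to use the index $i$ or $\nu(i)$. (If $\nu(i)=i$, the class offers no other index.) So all solutions with $w=e_*$ are found among $16^m$ candidates, and they form our list.
\end{proof}

Next we remove the classes. Take a separated system of length $m$, and new basis vectors $g_0,\dots,g_h$ with $h=2T+1$. Let $W_Y$ be the space with basis $g_0,\dots,g_h,x_1,\dots,x_m$, modulo the equations of the system. Define two multisets of vectors by the following table, where $r\in[h]$, $t\in[T]$, $v\in X_t$ and $i\in I_t$.
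\[
\begin{array}{c|c|c}
\text{copies}&X&Y\\\hline
5&g_0&g_0\\
4&g_r&g_r\\
3&g_{r-1}+g_r&g_{r-1}+g_r\\
2&g_0+g_{2t}+v&g_0+g_{2t}+x_i\\
1&g_0+g_{2t+1}-v&g_0+g_{2t+1}-x_i
\end{array}
\]
Then $|X|=|Y|=O(m)$, and $Y$ spans $W_Y$. Let $W_X$ be the span of $X$. Different entries of the column $X$ are nonzero and not proportional. An \emph{alignment} is a linear map $\Lambda:W_Y\to W_X$ for which there is a bijection from $Y$ to $X$ such that each $\Lambda y$ is a nonzero multiple of the partner of $y$. A solution $\xi$ gives an alignment $\Lambda_\xi$, defined by $g_r\mapsto g_r$ and $x_i\mapsto\xi(x_i)$, with $\Lambda_\xi Y=X$.

\begin{lemma}\label{lem:align}
Every alignment is a scalar multiple of $\Lambda_\xi$ for a unique solution $\xi$.
\end{lemma}

\begin{proof}
All copies of one entry of the column $Y$ are paired with copies of a single entry of the column $X$. This defines a surjection between the entries of the two columns. The columns are equally long, so it is a bijection, and it preserves the number of copies.

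Rescale $\Lambda$ so that $\Lambda g_0=g_0$. If $\Lambda$ fixes $g_0,\dots,g_{r-1}$, then $\Lambda g_r=cg_{r'}$ with $r'\ge r$. Since $g_{r-1}+cg_{r'}$ is proportional to an entry with three copies, $r'=r$ and $c=1$. Thus $\Lambda$ fixes every $g_r$. For $i\in I_t$ we now have
\[
g_0+g_{2t}+\Lambda x_i=c\,(g_0+g_{2t'}+v)
\]
for some $c$, $t'$ and $v\in X_{t'}$, and likewise $g_0+g_{2t+1}-\Lambda x_i=c'(g_0+g_{2t''+1}-v')$. Adding the two equations and comparing coefficients of $g_{2t}$ gives $t'=t$ and $c=1$. So $\Lambda x_i=v\in X_t$. Different $i\in I_t$ give different $v$, and the equations of the system hold because they hold in $W_Y$. Uniqueness is clear from $\Lambda_\xi g_0=g_0$.
\end{proof}

\begin{corollary}\label{cor:pkp}
A permutation system of length $m$ can be turned in polynomial time into an equivalent instance of $\PKP_q$ of length $O(m)$. Under ETH, $\PKP_q$ cannot be decided in time $2^{o(m\log m)}$.
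\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:plant}(1) and form $X$ and $Y$. Take $X$ as the vectors, and a basis of the linear relations among the members of $Y$ as the equations. This instance is positive exactly when $\Lambda Y=X$ for some linear $\Lambda$. By Lemma \ref{lem:align}, that means the system has a solution. With Proposition \ref{prop:sat}, time $2^{o(m\log m)}$ for $\PKP_q$ would give time $2^{o(N)}$ for 3-SAT.
\end{proof}

\subsection{From permutation systems to groups}

\begin{proposition}\label{prop:frob}
Suppose $G_{p,q}\in\V$. From a permutation system of length $m$ over $\F_q$ one can compute, in time $2^{O(m)}$, a group $A\in\V$ and a relation $R$ that is not definable in $A$ if and only if the system has a solution.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:plant}(2), and form $X$ and $Y$ for the new system. Let $F=\F_p(\zeta)$. For a vector $x$ in a space $W$, let $F_x$ be $F$ with $\eta\in W^*$ acting as multiplication by $\zeta^{\eta(x)}$. This $\F_p$-module is trivial if $x=0$. Otherwise it is irreducible, and its kernel determines $x$ up to a scalar. Put
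\[
B=\Big(\bigoplus_{x\in X}F_x\Big)\rtimes W_X^*,\qquad A=\Big(\bigoplus_{y\in Y}F_y\Big)\rtimes W_Y^*.
\]
Since $X$ and $Y$ span their spaces, both groups embed in $G_{p,q}^{|X|}$. So they lie in $\V$ and have order $2^{O(m)}$.

Let $\varphi:B\to A$ be an embedding. The normal Sylow $p$-subgroups have equal order, so $\varphi$ maps one onto the other. On the quotients it induces an injection $\Lambda^*:W_X^*\to W_Y^*$, the transpose of a linear map $\Lambda:W_Y\to W_X$. Then $\bigoplus_xF_x\cong\bigoplus_yF_{\Lambda y}$ as $W_X^*$-modules. By the Jordan--H\"older theorem $\Lambda$ is an alignment, so Lemma \ref{lem:align} associates a solution with $\varphi$. Every solution $\xi$ arises in this way: $\Lambda_\xi$ is onto, and $\Lambda_\xi^*$ together with the matching of the summands is an embedding.

The embeddings that induce a given $\Lambda$ can be listed in time $2^{O(m)}$. Indeed, by Sylow's theorem, each of them is conjugate under $\bigoplus_yF_y$ to one that agrees with $\Lambda^*$ on $W_X^*$. Such an embedding maps each of the $O(m)$ homogeneous components of $\bigoplus_xF_x$ onto the corresponding component of $\bigoplus_yF_{\Lambda y}$. A component has at most $|F|^5$ elements, so there are boundedly many maps to try for each.

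Let $\mathcal E$ be the set of embeddings associated with the listed solutions. It is nonempty, it is computed in time $2^{O(m)}$, and it omits an embedding exactly when the original system has a solution. Lemma \ref{lem:exit}(2) gives $R$.
\end{proof}

\subsection{A converse for $S_3$}

\begin{proof}[Proof of Theorem \ref{thm:S3}]
One direction is Proposition \ref{prop:frob} for $G_{3,2}=S_3$. For the other, suppose $\PKP_2$ can be decided in time $2^{O(m)}$. By Corollary \ref{cor:pkp}, binary permutation systems of length $O(\log n)$ can then be decided in time $n^{O(1)}$.

Let $(A,R)$ be an instance, $\bar a\in R$ and $B=\sg(\bar a)$. The tuples of $R$ equivalent to $\bar a$ give a set $\mathcal E$ of embeddings $B\to A$, and we must decide whether it is complete. We have $A=V\rtimes K$ and $B=U\rtimes H$, where $V,U$ are elementary abelian 3-groups and $K,H$ are elementary abelian 2-groups. Write $V=\bigoplus_{y\in Y}F_y$ and $U=\bigoplus_{x\in X}F_x$, where $F=\F_3$ and $Y$ and $X$ are multisets in $K^*$ and $H^*$, now possibly containing zero.

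Every embedding induces a surjection $\Lambda:K^*\to H^*$. The embeddings inducing $\Lambda$ correspond to pairs consisting of a lift of $\Lambda^*:H\to K$ to $A$ and an injective module homomorphism $U\to\bigoplus_yF_{\Lambda y}$. There are $|V:C_V(\Lambda^*H)|$ lifts, and the module homomorphisms are counted from the multiplicities in $X$ and $\Lambda Y$. So the number of embeddings inducing $\Lambda$ is computable in polynomial time. It is nonzero exactly when $X\subseteq\Lambda Y$ as multisets.

By counting we check that $\mathcal E$ is complete for each $\Lambda$ that occurs in it. It remains to decide whether some other $\Lambda$ is possible. Represent maps by their values on a basis of $K^*$, and use exits as in Lemma \ref{lem:exit}(1). This leaves polynomially many questions of the following form: is there a surjective $\Lambda$ with $X\subseteq\Lambda Y$ and with prescribed values on some basis vectors?

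Try each of the at most $n$ submultisets $Y'$ of $Y$ of size $|X|$. Let $W$ be the span of $Y'$ and those basis vectors, and let $W'$ be the span of $X$ and the prescribed values. A linear map on $W$ that has the prescribed values and sends $Y'$ to $X$ is the same as a solution of a permutation system of length $O(\log n)$, with one class for $Y'$ and a singleton class for each prescribed value. Any such map has image $W'$. It extends to a surjection exactly when the codimension of $W$ is at least that of $W'$.
\end{proof}

\section{Groups with a nonabelian Sylow subgroup}\label{sec:p}

Fix a prime $p$. A \emph{matrix system} of \emph{order} $d$ has unknown $d\times d$ matrices $M_1,\dots,M_K$ over $\F_p$, and equations of the forms $M_c=M_a+M_b$, $M_c=M_aM_b$ and $M_c=C$, with $C$ a given matrix. Putting $M_0=I$, we can write every equation as
\begin{equation}\label{eq:mat}
\sum_{a,b=0}^KM_b\,C_{ab}\,M_a=0 .
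\end{equation}

\subsection{From formulas to matrix systems}

We use the fact, due to Strassen \cite{St}, that one product of $d\times d$ matrices can perform $d^{2-o(1)}$ independent multiplications. The construction below uses Behrend's sets \cite{Beh}: there are subsets of $[k]$ of size $k^{1-o(1)}$ without three-term arithmetic progressions.

\begin{lemma}\label{lem:matrix}
Let $\varepsilon>0$. From a 3-CNF formula with $N$ clauses one can compute in polynomial time a matrix system of order $O(N^{1/2+\varepsilon})$ with $O(\log^2N)$ unknowns and equations, together with one solution. The system has a second solution if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Fix $k$ and a progression-free $S\subseteq[k]$ such that $t=k|S|$ satisfies $3k\le t^{1/2+\varepsilon}$. Let $\mathcal M$ be the algebra of $3k\times3k$ matrices, with matrix units $E_{ij}$. Identify $\F_p^t$ with the span $Z$ of the units $E_{i,i+h}$, for $i\in[k]$ and $h\in S$. For these $i,h$ put
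\[
P(E_{i,i+h})=E_{i+h,i+2h},\qquad P'(E_{i,i+2h})=E_{i,i+h},
\]
and let the linear maps $P,P'$ vanish on all other matrix units. The product $E_{i,i+h}P(E_{i',i'+h'})$ is $E_{i,i+h+h'}$ if $i+h=i'+h'$, and zero otherwise. Since $S$ is progression-free, $P'$ kills it unless $h=h'$ and $i=i'$. So for $x,y\in Z$, the matrix $P'(x\,P(y))$ is the coordinatewise product $x\odot y$.

Now $\mathcal M^{\otimes r}$ is the matrix algebra of order $d=(3k)^r$, and $Z^{\otimes r}$ is the space of functions $\Z_t^r\to\F_p$. On it we have $x\odot y=P'^{\otimes r}(x\,P^{\otimes r}(y))$. Every linear map on $\mathcal M$ is a sum of boundedly many maps $x\mapsto CxC'$. So applying it to one tensor factor costs $O(1)$ ring operations with constant matrices. Consequently $\odot$ costs $O(r)$ operations, and so does a projection onto $Z^{\otimes r}$.

By repeated use of Lemma \ref{lem:clos}, any permutation of $\Z_t^r$ is a product of $2r-1$ permutations that each alter only one coordinate. If $\alpha$ is one of these, then $z\circ\alpha$ is a sum of $t$ terms, each the $\odot$-product of a constant $0$--$1$ function with a cyclic shift of $z$ in that coordinate. Hence composing $z$ with any given permutation costs $O(r^2)$ operations.

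Take a new variable $x_0$. Replace each clause $C$ by $\neg x_0\vee C$, and add $x_0\vee\neg x$ for each old variable $x$. The new formula is satisfied by the all-false assignment, and by another one exactly when the old formula is satisfiable. Pad it with negative unit clauses on new variables until there are $t^r=O(N)$ occurrences of literals, and identify these with $\Z_t^r$. Then $d=O(N^{1/2+\varepsilon})$. Let $\sigma$ and $\rho$ be permutations whose cycles are the occurrences of each variable and the clauses, respectively. Satisfying assignments correspond bijectively to the matrices $z$ with
\[
z\in Z^{\otimes r},\quad z\odot z=z,\quad z\circ\sigma=z,\quad y\odot(y\circ\rho)\odot(y\circ\rho^2)\odot(y\circ\rho^3)=0,
\]
where $y$ is $z$ at negative literals and $1-z$ at positive ones. Note that $y=c+c'\odot z$ for constants $c,c'$. Introduce an unknown for $z$ and one for each of the $O(r^2)$ intermediate results. All of them are determined by $z$.
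\end{proof}

\subsection{From matrix systems to groups}

\begin{proposition}\label{prop:p}
Suppose $\V$ contains all the groups $G(f)$ over $\F_p$. Given a matrix system of order $d$ with $K\ge1$ unknowns and $O(K)$ equations, and one solution of it, one can compute in time $2^{O(K^2d)}$ a group $A\in\V$ and a relation $R$ that is not definable in $A$ if and only if there is a second solution.
\end{proposition}

\begin{proof}
\emph{The group $B$.} Let $F=\F_p(\theta)$ be a field of degree $e=2(K+1)d$, and let $U=F^2$. For $u=(x,y)$, $u'=(x',y')$ and $c\in F$ put
\[
f(u,u')=(\Tr(xy'),\Tr(\theta xy')),\qquad\omega_c(u,u')=\Tr(c(xy'-x'y)).
\]
The form $\omega_c$ is nondegenerate for $c\ne0$. In $B=G(f)$ commutators are given by $(\omega_1,\omega_\theta)$, so $[B,B]=Z(B)=0\times\F_p^2$.

We can list $\Aut(B)$ in time $2^{O(e)}$. Indeed, if an automorphism induces $\gamma$ on $U$, then $\gamma$ pulls $\omega_1$ and $\omega_\theta$ back to some $\omega_a$ and $\omega_b$, with $a\neq0$. For $\theta'=b/a$ we get
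\[
\omega_1(\theta\gamma u,\gamma u')=\omega_b(u,u')=\omega_a(\theta'u,u')=\omega_1(\gamma(\theta'u),\gamma u').
\]
Thus $\theta\gamma=\gamma\theta'$, and $\theta'$ also generates $F$. So $\gamma$ is determined by $\theta'$, $\gamma(1,0)$ and $\gamma(0,1)$. Each $\gamma$ has at most $p^{4e}$ lifts.

\medskip\noindent\emph{The group $A$.} Choose linear maps $\pi_i:U\to\F_p^d$, for $i\in\Z_4$, that together map $U$ onto $\F_p^{4d}$. Let $V=U\oplus(\F_p^d)^{4K}$. Denote the projections onto the last $4K$ summands by $Y_{a,i}$, for $a\in[K]$ and $i\in\Z_4$. Let $Y_{0,i}$ be the projection onto $U$ followed by $\pi_i$. Let $\mathcal G$ be the following family of $O(K)$ bilinear forms on $V$:
\begin{align*}
g_{a,i}(v,v')&=\langle Y_{a,i}v,Y_{0,i+1}v'\rangle-\langle Y_{0,i}v,Y_{a,i+1}v'\rangle&&(a\in[K],\ i\in\Z_4),\\
g_E(v,v')&=\textstyle\sum_{a,b}\langle C_{ab}Y_{a,1}v,Y_{b,2}v'\rangle&&(E\text{ an equation (\ref{eq:mat})}).
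\end{align*}
Each has rank at most $(K+1)d$. Define $\tilde f:V\times V\to\F_p^2\oplus\F_p^{\mathcal G}$ by applying $f$ to the $U$-components and listing the values of the forms in $\mathcal G$. Let $A=G(\tilde f)$, a group of order $2^{O(Kd)}$. Forgetting the extra coordinates is a homomorphism $\kappa:A\to B$.

\medskip\noindent\emph{Solutions give embeddings.} For a solution, let $\Phi:U\to V$ have the identity as its $U$-component, and put $Y_{a,i}\Phi=M_a\pi_i$ for odd $i$ and $Y_{a,i}\Phi=M_a^{\mathsf T}\pi_i$ for even $i$. Then $g_{a,i}(\Phi u,\Phi u')=0$, and
\begin{equation}\label{eq:pull}
g_E(\Phi u,\Phi u')=\Big\langle\sum_{a,b}M_bC_{ab}M_a\,\pi_1u,\ \pi_2u'\Big\rangle
\end{equation}
vanishes as well. So the homomorphisms $\varphi:B\to A$ that induce $\Phi$ and satisfy $\kappa\varphi=\mathrm{id}$ are exactly the maps $(u,w)\mapsto(\Phi u,w,\eta u)$ with $\eta:U\to\F_p^{\mathcal G}$ linear. We say that these maps, composed with arbitrary automorphisms of $B$, \emph{belong} to the solution. They are embeddings and can be listed in time $2^{O(K^2d)}$. An embedding $\varphi$ belongs to at most one solution, since $\Phi$ is recovered from $\varphi(\kappa\varphi)^{-1}$.

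\medskip\noindent\emph{Every embedding belongs to a solution.} An embedding $\varphi$ induces a linear map $\Phi:U\to V$. For $g\in\mathcal G$, the $g$-coordinate of $\varphi$ is a linear functional on $[B,B]$. Comparing commutators gives
\[
g(\Phi u,\Phi u')-g(\Phi u',\Phi u)=\omega_c(u,u'),
\]
where $c\in\F_p+\F_p\theta$ is zero only if that functional is zero. The left side has rank at most $2(K+1)d<2e$, so $c=0$. Hence each form $g(\Phi u,\Phi u')$ is symmetric, and $\kappa\varphi$ is injective on $Z(B)$. As $B$ is a $p$-group, $\kappa\varphi$ is an automorphism. After composing $\varphi$ with its inverse we may assume $\kappa\varphi=\mathrm{id}$.

Fix $a$ and write $y_i=Y_{a,i}\Phi$. For $u\in\ker\pi_i\cap\ker\pi_{i+1}$, the symmetry for $g_{a,i}$ says that
\[
\langle y_iu,\pi_{i+1}u'\rangle+\langle\pi_iu',y_{i+1}u\rangle=0\quad\text{for all }u',
\]
and so $y_iu=y_{i+1}u=0$. Thus $y_i$ vanishes on $\ker\pi_i\cap\ker\pi_{i+1}$ and on $\ker\pi_i\cap\ker\pi_{i-1}$. These two spaces span $\ker\pi_i$, so $y_i=N_i\pi_i$ for a matrix $N_i$. Then
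\[
g_{a,i}(\Phi u,\Phi u')=\langle(N_i-N_{i+1}^{\mathsf T})\pi_iu,\pi_{i+1}u'\rangle .
\]
A form $\langle C\pi_iu,\pi_{i+1}u'\rangle$ is symmetric only if $C=0$, as one sees by taking $u\in\ker\pi_{i+1}$. Therefore $N_{i+1}=N_i^{\mathsf T}$, and $\Phi$ has the shape described above with $M_a=N_1$. The same remark applied to (\ref{eq:pull}) shows that the matrices $M_a$ satisfy every equation.

\medskip
Finally, apply Lemma \ref{lem:exit}(2) to the embeddings that belong to the given solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}]
Parts (1) and (2) of the theorem are Propositions \ref{prop:ab} and \ref{prop:alg}. Part (3) follows from Lemma \ref{lem:min} and Propositions \ref{prop:sat} and \ref{prop:frob}. Part (4) follows from Lemma \ref{lem:min}, Lemma \ref{lem:matrix} applied with $\varepsilon/2$, and Proposition \ref{prop:p}.

For the corollary, answer the queries with the supposed algorithm. A polynomial one decides 3-SAT in time $2^{O(N/\log N)}$ in both nonabelian cases. For $s=2^{O(m)}$ we have $s^{o(\log\log s)}=2^{o(m\log m)}$. In the third statement we obtain time $2^{O(N^{(1/2+\varepsilon)(1+\beta)})}$, and $(1/2+\varepsilon)(1+\beta)<\alpha$ for small $\varepsilon$. ETH implies the second assumption by Corollary \ref{cor:pkp}, and the other two directly.
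\end{proof}

\section{Conclusions and future work}\label{sec:end}

For pseudovarieties of groups, the question of \cite{CTV} has a short answer, provided 3-SAT cannot be decided in time $2^{O(N/\log N)}$: quantifier-free definability is polynomial exactly in the abelian case. Beyond that case, the Sylow subgroups govern what our algorithm and reductions achieve. If they are abelian, the Covering Algorithm lowers the exponent from $\log n$ to $O(\log\log n)$, and an exponent of smaller order would improve on factorial time for the permuted kernel problem. If they are not, an exponent $(\log s)^\beta$ with $\beta<1$ would decide 3-SAT in time $2^{O(N^\alpha)}$ for some $\alpha<1$.

Several questions remain. In the last case, even under ETH, our bounds leave the exponent between $(\log s)^{1-o(1)}$ and $\log s$. We do not know whether the equivalence in Theorem \ref{thm:S3} has an analogue for all A-groups. The Covering Algorithm has not been implemented, so its practical merit next to the Splitting Algorithm of \cite{CTV} is unknown. Finally, frames and abelian kernels make sense in any congruence permutable variety, and rings and loops are natural places to look for a similar classification.

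\end{document}
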